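# Sample Complexity of Linear Quadratic Control: Tight Bounds Without Access to the State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many one-point cost evaluations are needed to find an $\varepsilon$-optimal linear time-invariant controller for an unknown linear quadratic problem, when the controller sees only a noisy output and the learner sees only the cost. For systems of order $n$ with fixed conditioning and fixed input and output dimensions, the answer at confidence $1-\delta$ is $\Theta\big(d(d+\log(1/\delta))/\varepsilon\big)$, where $d=\min\{n,\log(1/\varepsilon)\}$. For the linear quadratic regulator, this gives $\mathcal O(\log(1/\delta)/\varepsilon)$ evaluations for every discount factor in $(0,1]$. The earlier bound of Neshaei Moghaddam, Olshevsky and Gharesifard is $\mathcal O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$, and it requires state observations and a discount factor close to one.

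## 1. Introduction

Linear quadratic control has an explicit solution: a static gain when the state is measured (LQR), and a dynamic controller when only a noisy output is measured (LQG) [1]. It is therefore a natural setting in which to ask how much experience a learner needs when the model is unknown. Given input and output trajectories, one can identify the system and then design a controller; see [2, 3] for guarantees and [4] for lower bounds. We study the more restrictive model of policy search, in which the learner picks a controller, runs it once, and is told the cost.

For the LQR, Fazel et al. [5] proved that policy gradient converges globally. Malik et al. [6] then showed that $\widetilde{\mathcal O}(1/\varepsilon^2)$ one-point evaluations suffice. They also obtained $\widetilde{\mathcal O}(1/\varepsilon)$ from two-point evaluations, which run two policies on the same realization of the noise. Li and Xie [7] recently proved a high-probability version of the two-point bound. Higher-order smoothing [8] reduces the bias of one-point estimates, but its rate at any fixed order falls short of $1/\varepsilon$.

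The work closest to this paper is that of Neshaei Moghaddam, Olshevsky and Gharesifard [9]. Their main theorem reaches $\varepsilon$-optimality after $\mathcal O(\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ evaluations, with probability close to $4/5$, and never reuses the noise. A mini-batch variant has higher confidence and more logarithmic factors. Three requirements remain. The controller must measure the whole state, the learner must observe a state in every rollout, and the discount factor must be smaller than one but larger than a problem-dependent threshold. Their later paper [10] treats the undiscounted problem without a stabilizing initial policy, again with state observations.

Less is known for output feedback. The cost has suboptimal stationary points [11]. Recent results on its landscape [12] and on gradient descent over transfer functions [13] are positive, but they do not bound the number of noisy evaluations. The zero-order method of [14] assumes exact cost values and a projector that depends on the system. The one-point analysis of [6] is extended to a fixed finite horizon in [15]. We know of no earlier $\widetilde{\mathcal O}(1/\varepsilon)$ guarantee for infinite-horizon output feedback from one-point costs.

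We remove all three requirements of [9], remove the factor $\log^{3/2}(1/\varepsilon)$, and prove a matching lower bound for the resulting problem. The main observation is that a controller with two long delays reveals the plant's input-output response through the cubic term of the cost. Once most of this response is cancelled, the cost is so close to quadratic that perturbations of constant size cause negligible bias. Two rounds of queries then suffice.

Several tools are borrowed. We use the Youla parameterization [16], internal model control [17], and a change of variables from closed-loop identification [18]. Alternating identification with internal model design goes back to [19]. Our extrapolation step adapts the filter fitting of [20, 21], and our lower bound follows Shamir's argument for quadratic functions [22].

The improvement has a price. Our queries are time-invariant controllers with memory, even for the LQR, whereas [9] uses a static gain with one perturbed action. Our learner thus observes less but chooses from a larger class of policies. The method is also not a gradient iteration, since it estimates certain closed-loop transfer functions from costs.

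## 2. Problem statement

We first fix notation. A sequence of real matrices $(F_k)_{k\in\mathbb Z}$ is identified with $F(\zeta)=\sum_kF_k\zeta^k$, where $\zeta$ is the unit delay. It is *causal* if $F_k=0$ for $k<0$, and *strictly causal* if also $F_0=0$. Subscripts denote coefficients and superscripts denote matrix entries. We set
$$\|F\|_1=\sum_k\|F_k\|_{\mathrm F},\qquad \langle F,F'\rangle=\sum_k\operatorname{tr}(F_k^\top F_k'),\qquad \|F\|_2=\langle F,F\rangle^{1/2},\qquad F^\sim(\zeta)=F(1/\zeta)^\top .$$
The projection $\Pi_I$ keeps the coefficients with index in $I$. We often use Young's inequality: $\|\cdot\|_1$ is submultiplicative, and $\|FF'\|_2\le\min\{\|F\|_1\|F'\|_2,\|F\|_2\|F'\|_1\}$. A square matrix is *stable* if its spectral radius $\rho$ is less than one.

Consider the system
$$x_t=Ax_{t-1}+Bu_{t-1}+B_ww_t,\qquad y_t=Cx_t+D_ww_t,\qquad t\ge0,\tag{2.1}$$
with $x_{-1}=0$, $u_{-1}=0$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$. The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, where $Q\succeq0$ and $R\succ0$. All these matrices are unknown. The $w_t$ are independent and centered. For some $\nu\ge3$ and all vectors $a$, they satisfy
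$$\mathbb E[w_tw_t^\top]=\omega_tI,\qquad \mathbb E(a^\top w_t)^4\le\nu\big(\mathbb E(a^\top w_t)^2\big)^2 .\tag{2.2}$$
The discount factor $\gamma\in(0,1]$ is known, and $\bar\omega:=\sum_t\gamma^t\omega_t\in(0,\infty)$. This covers both scenarios of [6, 9]:

- **Random initialization:** $\omega_0=1$, and $\omega_t=0$ for $t\ge1$.
- **Noisy dynamics:** $\omega_0=0$, $\omega_t=1$ for $t\ge1$, and $\gamma<1$.

The LQR is the case $B_w=C=I$, $D_w=0$, $Q\succ0$. Appendix A treats the average cost.

A *controller* $K$ is a linear system of any finite order,
$$\xi_{t+1}=A_c\xi_t+B_cy_t,\qquad u_t=C_c\xi_t+D_cy_t,\qquad \xi_0=0 .$$
It is *admissible* if $\sqrt\gamma\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix}$ is stable. A *query* at $K$ returns the single number $\mathcal C(K;w)=\sum_t\gamma^tc_t$, computed with fresh noise. Let $\mathcal C(K)=\mathbb E\,\mathcal C(K;w)$, and let $\mathcal C^*$ be its infimum over admissible controllers. Given one admissible controller $K_0$, we seek an admissible $\widehat K$ with $\mathcal C(\widehat K)-\mathcal C^*\le\varepsilon$.

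Multiplying every signal at time $t$ by $\gamma^{t/2}$ multiplies $A,B,A_c,B_c$ by $\sqrt\gamma$ and removes the discount. We can also move a factor $\bar\omega^{1/2}$ from $w$ into $B_w$ and $D_w$. Neither step changes the answer to a query. **We therefore assume $\gamma=1$ and $\sum_t\omega_t=1$**, unless stated otherwise.

Next we absorb $K_0=(A_0,B_0,C_0,D_0)$ into the plant. An uncontrollable or unobservable eigenvalue of $K_0$ is also an eigenvalue of its closed loop. Hence the learner can choose $U_0,V_0$ such that $A_0+B_0U_0$ and $A_0+V_0C_0$ are stable. Define a new input $v$ and a new output $r$ by
$$\xi_{t+1}=A_0\xi_t+B_0y_t-V_0v_t,\qquad u_t=C_0\xi_t+D_0y_t+v_t,\qquad r_t=y_t-U_0\xi_t .\tag{2.3}$$
For a static $K_0$, this just says $u=D_0y+v$ and $r=y$. The map $\mathcal U:(u,y)\mapsto(v,r)$ and its inverse are causal and stable, with state matrices $A_0+V_0C_0$ and $A_0+B_0U_0$. With $z_t=(Q^{1/2}x_t,R^{1/2}u_t)$, equations (2.1) and (2.3) give
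$$z=T_{11}w+T_{12}v,\qquad r=T_{21}w+Gv .\tag{2.4}$$
Each of these four transfer functions has the form $\mathsf D+\zeta\mathsf C(I-\zeta\mathcal A)^{-1}\mathsf B$, where $\mathcal A$ is the closed-loop matrix of $K_0$. Moreover, $G$ is strictly causal. Put
$$\Phi=T_{12}^\sim T_{12},\qquad\Psi=T_{21}T_{21}^\sim,\qquad S=T_{12}^\sim T_{11}T_{21}^\sim .$$

For $\kappa\ge4$, let $\mathcal P(n,\kappa)$ be the class of instances satisfying:

- **(A1)** $\mathcal A$ has size at most $n$, $\rho(\mathcal A)\le e^{-1/\kappa}$, and the $k$-th coefficient of each transfer function in (2.4) has Frobenius norm at most $\kappa e^{-k/\kappa}$.
- **(A2)** $\Phi(\zeta)\succeq\kappa^{-1}I$ and $\Psi(\zeta)\succeq\kappa^{-1}I$ for $|\zeta|=1$.
- **(A3)** $m,p,\nu\le\kappa$.

The learner knows $n$ and $\kappa$. We write $f\lesssim g$ if $f\le\kappa^{b}g$ for an absolute constant $b$.

The proof has three parts. Lemmas 2.1–2.3 reduce the problem to a quadratic one with decaying coefficients. Lemma 3.1 reads the first few coefficients from costs, and Lemmas 3.2 and 3.3 recover the rest without further queries. Proposition 3.1 combines these into a bound for one round, which we apply twice.

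### 2.1. Regularity properties

For a causal $m\times p$ function $X$ with $\|X\|_2<\infty$, define
$$J(X):=\|T_{11}+T_{12}XT_{21}\|_2^2=\|T_{11}\|_2^2+2\langle S,X\rangle+\langle X,HX\rangle,\qquad HX:=\Phi X\Psi .$$
We view $H$ as an $mp\times mp$ function acting on the entries of $X$. For $\alpha=(i,j)$ and $\beta=(i',j')$, its entries are $H^{\alpha\beta}=\Phi^{ii'}\Psi^{j'j}$. We have $H_{-k}=H_k^\top$, and Parseval's identity with (A2) gives
$$\langle X,HX\rangle\ge\kappa^{-2}\|X\|_2^2 .\tag{2.5}$$
Let $\mathbf e_\alpha$ be the $m\times p$ matrix unit at position $\alpha=(i,j)$. For a $p\times m$ function such as $G$, write $G^\alpha:=G^{ji}$, so that $\mathbf e_\alpha G\mathbf e_\alpha=G^\alpha\mathbf e_\alpha$. Set $\Lambda^\alpha:=H^{\alpha\alpha}G^\alpha$.

Given a causal polynomial $q$ and a strictly causal polynomial $\widehat G$, let $K[q,\widehat G]$ be the internal model controller formed by (2.3) and
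$$v=q\,(r-\widehat Gv),$$
implemented with shift registers. The next lemma is the classical parameterization of [16, 17], in the form we need.

**Lemma 2.1 (Youla parameterization).**

1. *For every admissible $K$, there is a causal $X$ with $\|X\|_1<\infty$ such that $v=XT_{21}w$ and $\mathcal C(K)=J(X)$.*
2. *Let $E=G-\widehat G$. If $\|q\|_1\|E\|_1<1$, then $K[q,\widehat G]$ is admissible, and one can take $X=\sum_{h\ge1}(qE)^{h-1}q$.*

*Proof.* If $z=Tw$, then $\mathbb E\|z_t\|^2=\sum_{s\le t}\omega_s\|T_{t-s}\|_{\mathrm F}^2$, so the cost is $\|T\|_2^2$. By (2.4), it is enough to find $X$ with $v=XT_{21}w$.

For the first claim, put $(v,r)=\mathcal U(u,y)$, $a=T_{21}w$ and $(u',y')=\mathcal U^{-1}(0,a)$. Then $(\bar u,\bar y):=(u-u',y-y')$ equals $\mathcal U^{-1}(v,Gv)$, which is an input-output pair of the noise-free plant. It also satisfies $\bar u=K(\bar y+y')-u'$. It is therefore the response to $(u',y')$ of the stable loop formed by $K$ and that plant. The composition $a\mapsto(u',y')\mapsto(\bar u,\bar y)\mapsto v$ is the required $X$.

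For the second claim, (2.4) gives $v=qEv+qT_{21}w$, and the Neumann series of $I-qE$ converges in $\|\cdot\|_1$. If $w=0$ and the initial state of the loop is arbitrary, then $(I-qE)v$ is summable. Hence $v$ is summable, and every state tends to zero. This proves admissibility. ∎

**Lemma 2.2 (Second moment of a query).** *We have $\mathbb E\,\mathcal C(K;w)^2\le\nu\,\mathcal C(K)^2$.*

*Proof.* The cost is a sum $\sum_iZ_i^2$, where each $Z_i$ is a linear function of finitely many $w_t$. Independence, (2.2) and $\nu\ge3$ give $\mathbb EZ_i^4\le\nu(\mathbb EZ_i^2)^2$. Now apply the triangle inequality in $L^2$ to the sum. ∎

By (2.5), $J$ has a unique minimizer $X^*$ among causal square-summable functions. It satisfies
$$\Pi_{\ge0}(HX^*)=-\Pi_{\ge0}S,\qquad J(X)-J(X^*)=\langle X-X^*,H(X-X^*)\rangle .\tag{2.6}$$

**Lemma 2.3 (Exponential decay).** *There is an absolute constant $b_1\ge1$ such that, for $\eta\le1/2$ and $L\ge\kappa^{b_1}\log(1/\eta)$, every $F\in\{S,H,G,\Lambda^\alpha,X^*\}$ satisfies*
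$$\|F\|_1\lesssim1,\qquad\sum_{|k|\ge L}\|F_k\|_{\mathrm F}\le\eta^2 .$$
*Moreover, $\mathcal C^*=J(X^*)$.*

*Proof.* The norm $\|F\|_{(\theta)}=\sum_ke^{\theta|k|}\|F_k\|_{\mathrm F}$ is submultiplicative and invariant under $F\mapsto F^\sim$. For $\theta_0=1/(2\kappa)$, it is at most $4\kappa^2$ on each function in (2.4). Hence $\|F\|_{(\theta_0)}\lesssim1$ for $F\in\{S,H,G,\Lambda^\alpha\}$.

For $X^*$, we conjugate by an exponential weight, as in [23]. Let $H'(\zeta)=H(e^\theta\zeta)$ and $S'(\zeta)=S(e^\theta\zeta)$, with $0<\theta\le\theta_0$. By convexity, $|e^{\theta k}-1|\le(\theta/\theta_0)e^{\theta_0|k|}$. We can thus choose $\theta$ with $1/\theta\lesssim1$ and $\|H'-H\|_1\le\kappa^{-2}/2$. By (2.5) and a Neumann series, the equation $\Pi_{\ge0}(H'Z)=-\Pi_{\ge0}S'$ has a causal solution with $\|Z\|_2\le2\kappa^2\|S'\|_2\lesssim1$. The sequence $(e^{-\theta k}Z_k)$ solves the first equation in (2.6), so it equals $X^*$.

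Every listed $F$ therefore satisfies $\|F_k\|_{\mathrm F}\lesssim e^{-\theta|k|}$, which gives both bounds. Finally, Lemma 2.1(1) gives $\mathcal C^*\ge J(X^*)$. The reverse inequality follows from Lemma 2.1(2) by taking $q$ and $\widehat G$ to be longer and longer truncations of $X^*$ and $G$. ∎

**Remark 2.1 (Scope of the assumptions).** Every instance satisfies (A1) and (A3) for some $n$ and $\kappa$. Condition (A2) holds for large $\kappa$ whenever $Q\succ0$ and $\begin{bmatrix}B_w\\D_w\end{bmatrix}$ has full row rank. To see this, fix $|\zeta|=1$. If $T_{12}(\zeta)v=0$, then $x$, $u$ and $y$ vanish, and hence so does $v$. Given $r$, put $(u,y)=\mathcal U(\zeta)^{-1}(0,r)$, and choose $w$ with $B_ww=-\zeta Bu$ and $D_ww=y$. Then $x=0$ solves (2.1) at this frequency, so $T_{21}(\zeta)w=r$. Thus $\Phi$ and $\Psi$ are positive definite on the compact unit circle. The LQR is checked in Corollary 3.1. ⋄

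**Theorem 2.1 (Informal statement of the main result).** *Fix $\kappa$, and let $d=\min\{n,\log(1/\varepsilon)\}$. To find an $\varepsilon$-optimal controller with probability $1-\delta$ on $\mathcal P(n,\kappa)$,*
$$\Theta\left(\frac{d\,(d+\log(1/\delta))}{\varepsilon}\right)$$
*queries are necessary and sufficient.*

The precise statements are Theorems 3.1 and 4.1. At constant confidence, the complexity is $\Theta(1/\varepsilon)$ for bounded order and $\Theta(\log^2(1/\varepsilon)/\varepsilon)$ for unrestricted order.

## 3. Estimation through delayed feedback

Let $\varepsilon\le1/e$, and set
$$\eta=\kappa^{-b_0}\sqrt\varepsilon,\qquad L=\lceil\kappa^{b_1}\log(1/\eta)\rceil,\qquad W=\min\big\{L,\ 3n+\lceil8\kappa n\log(8\kappa)\rceil\big\}.$$
The absolute constant $b_0$ is chosen last. Until then, no implied constant depends on it.

Fix a model $\widehat G$ and a radius $s\in(0,1]$. Put $E=G-\widehat G$ and $\Gamma^\alpha=H^{\alpha\alpha}E^\alpha$. For a polynomial $q$, we estimate the costs of the five controllers $K[\lambda q,\widehat G]$ with $\lambda\in\{0,\pm s/2,\pm s\}$. We interpolate these values by a polynomial of degree at most four in $\lambda$, and let $\hat f_h(q)$ be its coefficient of $\lambda^h$. For all $\alpha,\beta$ and $0\le k\le2W$, define
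$$\begin{aligned}
\widehat S^\alpha_k&=\tfrac12\hat f_1(q),&q&=\zeta^k\mathbf e_\alpha,\\
\widehat H^{\alpha\beta}_k&=\tfrac14\big(\hat f_2(q_+)-\hat f_2(q_-)\big),&q_\pm&=\zeta^L(\mathbf e_\beta\pm\zeta^k\mathbf e_\alpha),\\
\widehat\Gamma^\alpha_k&=\tfrac14\big(\hat f_3(q_+)-\hat f_3(q_-)\big),&q_\pm&=(\zeta^L\pm\zeta^{2L+k})\mathbf e_\alpha .
\end{aligned}\tag{3.1}$$
Counted with repetitions, this uses $M=5(2W+1)(3mp+2m^2p^2)\lesssim W$ controllers, which we call *probes*.

The last line of (3.1) is what reveals $G$. One signal passes twice through the delay $L$ and crosses $E$ in between. Another passes once through the delay $2L+k$. Their correlation in the cost measures $\Gamma^\alpha_k$.

**Lemma 3.1 (Accuracy of the probes).** *Let $\Delta=\|E\|_1$. Suppose that $\Delta\le\kappa^2$, $s\Delta\le1/4$ and $\sqrt L\,\eta\le1$. Then every probe is admissible and has cost $\lesssim1$. If the vector of estimated costs has Euclidean error at most $2\eta$, then each of $\widehat S^\alpha,\widehat H^{\alpha\beta},\widehat\Gamma^\alpha$ has Euclidean error $\lesssim\mathcal E$ on $[0,2W]$, where*
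$$\mathcal E:=\sqrt L\,s^2\Delta^3+\eta s^{-3}.\tag{3.2}$$

*Proof.* Every $q$ in (3.1) has $\|q\|_1\le2$. By Lemma 2.1(2), for $|\lambda|\le s$ the controller $K[\lambda q,\widehat G]$ is admissible, with
$$X=\sum_{h\ge1}\lambda^hX^{[h]},\qquad X^{[h]}=(qE)^{h-1}q,\qquad\|X^{[h]}\|_1\le2(2\Delta)^{h-1}.$$
In particular, $\|X\|_1\le4$ and $J(X)\lesssim1$. The cost equals $\sum_{h\ge0}f_h(q)\lambda^h$, where
$$f_h(q)=2\langle S,X^{[h]}\rangle+\sum_{j=1}^{h-1}\langle X^{[j]},HX^{[h-j]}\rangle\qquad(h\ge1).$$
For $h\ge2$, we have $|f_h(q)|\lesssim h(2\Delta)^{h-2}$. Since $2s\Delta\le1/2$, the terms with $h\ge5$ contribute $\lesssim s^5\Delta^3$ in total.

Interpolation is exact on quartics, and $s^h\hat f_h(q)$ is a linear combination of the five values with absolute coefficients. Let $\epsilon_q$ be the Euclidean error of those five values. Then
$$|\hat f_h(q)-f_h(q)|\lesssim s^2\Delta^3+s^{-3}\epsilon_q\qquad(h=1,2,3).\tag{3.3}$$

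It remains to evaluate the exact coefficients. In the first line of (3.1), $f_1(q)=2S_k^\alpha$. In the other two lines, $X^{[2]}$ and $X^{[3]}$ are supported on $[L,\infty)$. By Lemma 2.3, their inner products with $S$ have magnitude $\lesssim\eta^2$. Up to errors of this size, therefore,
$$f_2(q)=\langle q,Hq\rangle,\qquad f_3(q)=2\langle q,H(qEq)\rangle .$$
In the second line, polarization gives $\langle q_+,Hq_+\rangle-\langle q_-,Hq_-\rangle=4H_k^{\alpha\beta}$. In the third line, we use $\langle\zeta^i,\Gamma^\alpha\zeta^j\rangle=\Gamma^\alpha_{i-j}$ to obtain
$$\begin{aligned}
\langle q_\pm,H(q_\pm Eq_\pm)\rangle
&=\big\langle\zeta^L\pm\zeta^{2L+k},\ \Gamma^\alpha\,(\zeta^{2L}\pm2\zeta^{3L+k}+\zeta^{4L+2k})\big\rangle\\
&=3\Gamma^\alpha_{-L}+\Gamma^\alpha_{-3L-2k}\pm\big(\Gamma^\alpha_k+3\Gamma^\alpha_{-2L-k}\big).
\end{aligned}$$
Since $E$ is causal, Lemma 2.3 gives $|\Gamma^\alpha_{-2L-k}|\le\Delta\eta^2$.

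Thus, with exact coefficients, every estimate in (3.1) has error $\lesssim\eta^2$. Combine this with (3.3), sum the squares over $k$, and use $\sum_q\epsilon_q^2\le4\eta^2$. The Euclidean error is $\lesssim\sqrt W(s^2\Delta^3+\eta^2)+\eta s^{-3}\lesssim\mathcal E$. ∎

We need $L$ coefficients of each sequence, but have measured only $2W+1$. The next two lemmas supply the others. Let $\mathcal B$ be the compact convex set of real polynomials $\psi$ with $\deg\psi\le W$, $\psi_0=1$ and $\|\psi-1\|_1\le1/2$.

**Lemma 3.2 (A contractive recurrence).** *There is $\psi\in\mathcal B$ such that $\|\Pi_{>W}(\psi f)\|_2\le\eta^2$ whenever $f$ is one of $\Pi_{\ge0}S^\alpha$, $\Pi_{\ge0}H^{\alpha\beta}$, $\Pi_{\ge0}\Lambda^\alpha$.*

*Proof.* If $W=L$, take $\psi=1$ and apply Lemma 2.3. Otherwise, let $\chi(\zeta)=\det(I-\zeta\mathcal A)$. Every entry of a function in (2.4) is a polynomial of degree at most $n$ divided by $\chi$. Each of $S^\alpha,H^{\alpha\beta},\Lambda^\alpha$ is a sum of products of at most three such entries and a series in nonpositive powers of $\zeta$. After multiplication by $\chi^3$, it has no coefficient beyond index $3n$. The same is true of its part with negative indices. Hence $\Pi_{>3n}(\chi^3f)=0$.

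Take $\psi=\chi^3\,\Pi_{[0,W-3n]}(\chi^{-3})$. Then $\deg\psi\le W$, $\psi_0=1$ and $\Pi_{>W}(\psi f)=0$. We have $\|\chi^3\|_1\le2^{3n}$, and the coefficients of $\chi^{-3}$ are dominated by those of $(1-e^{-1/\kappa}\zeta)^{-3n}$. Evaluating the latter at $\zeta=e^{1/(2\kappa)}$ yields
$$\|1-\psi\|_1=\|\chi^3\,\Pi_{>W-3n}(\chi^{-3})\|_1\le2^{3n}(4\kappa)^{3n}e^{-(W-3n)/(2\kappa)}\le(8\kappa)^{-n}\le\tfrac12 .\qquad∎$$

Given data $\hat f$ supported on $[0,2W]$, we fit such a recurrence by a convex program and run it forward:
$$\hat\psi\in\arg\min_{\phi\in\mathcal B}\|\Pi_{(W,2W]}(\phi\hat f)\|_2,\qquad\bar f=\hat\psi^{-1}\Pi_{[0,W]}(\hat\psi\hat f),\qquad\operatorname{Ext}(\hat f)=\Pi_{[0,L]}\bar f .$$

**Lemma 3.3 (Stable extrapolation).** *Let $f$ be causal and square summable. Suppose that $\|\Pi_{[0,2W]}(\hat f-f)\|_2\le\sigma$, and that $\|\Pi_{>W}(\psi f)\|_2\le\sigma$ for some $\psi\in\mathcal B$. Then*
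$$\|\operatorname{Ext}(\hat f)-f\|_2\le25\sigma+\|\Pi_{>L}f\|_2 .$$

*Proof.* Every $\phi\in\mathcal B$ satisfies $\|\Pi_{[0,2W]}(\phi(\hat f-f))\|_2\le\frac32\sigma$. Put $g=\hat\psi f$. By the optimality of $\hat\psi$,
$$\|\Pi_{(W,2W]}g\|_2\le\|\Pi_{(W,2W]}(\psi\hat f)\|_2+\tfrac32\sigma\le4\sigma .$$
Next, $g=\hat\psi(\psi f)+(1-\psi)g$. Both $\hat\psi$ and $1-\psi$ have degree at most $W$, so
$$\|\Pi_{>2W}g\|_2\le\tfrac32\sigma+\tfrac12\|\Pi_{>W}g\|_2 .$$
These two inequalities give $\|\Pi_{>W}g\|_2\le11\sigma$. Therefore
$$\hat\psi(f-\bar f)=\Pi_{[0,W]}\big(\hat\psi(f-\hat f)\big)+\Pi_{>W}g$$
has norm at most $\frac{25}2\sigma$. Since $\|\hat\psi^{-1}\|_1\le2$, we get $\|f-\bar f\|_2\le25\sigma$. Truncating at $L$ proves the claim. ∎

To estimate costs, we use the following theorem of Lugosi and Mendelson [24]; a polynomial-time version is given in [25]. There is an absolute constant $b$ with the following property. From $N\ge b\log(2/\delta)$ independent copies of a random vector with covariance $\Sigma$, one can form an estimate of its mean whose Euclidean error is at most
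$$b\sqrt{\big(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta)\big)/N}\tag{3.4}$$
with probability at least $1-\delta/2$. We take $N_s=\lceil\kappa^{b_2}(M+\log(2/\delta))\eta^{-2}\rceil$, where $b_2$ is a large absolute constant.

**Algorithm 1 (Two rounds of delayed probing).**

The procedure $\operatorname{Round}(\widehat G,s)$ is as follows.

1. Query every probe $N_s$ times, and estimate the vector of the $M$ costs as in (3.4).
2. Form $\widehat S,\widehat H,\widehat\Gamma$ by (3.1).
3. Set $\widetilde S^\alpha=\operatorname{Ext}(\widehat S^\alpha)$ and $\Pi_{\ge0}\widetilde H^{\alpha\beta}=\operatorname{Ext}(\widehat H^{\alpha\beta})$. Set $\widetilde H_{-k}=\widetilde H_k^\top$ for $k\ge1$.
4. Set $\widetilde\Lambda^\alpha=\operatorname{Ext}\big(\widehat\Gamma^\alpha+\Pi_{[0,2W]}(\widetilde H^{\alpha\alpha}\widehat G^\alpha)\big)$.
5. Return $\widetilde X$ supported on $[0,L]$ and $\widetilde G$ supported on $[1,L]$ that solve
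$$\Pi_{[0,L]}(\widetilde H\widetilde X)=-\widetilde S,\qquad\Pi_{[1,L]}(\widetilde H^{\alpha\alpha}\widetilde G^\alpha)=\Pi_{[1,L]}\widetilde\Lambda^\alpha\quad\text{for all }\alpha.\tag{3.5}$$

The algorithm computes $(X',G')=\operatorname{Round}(0,\eta^{1/5})$ and then $(\widetilde X,\widetilde G)=\operatorname{Round}(G',1)$. It outputs $\widehat K=K[\widetilde X,\widetilde G]$. If a query is infinite or a system in (3.5) is singular, it outputs $K_0$.

We can now state the upper bound precisely.

**Theorem 3.1.** *There are absolute constants $b,b_0,b_1,b_2$ for which the following holds. Let $\varepsilon\in(0,1/e]$, $\delta\in(0,1)$ and $d=\min\{n,\log(1/\varepsilon)\}$. On every instance of $\mathcal P(n,\kappa)$, with any $\gamma\in(0,1]$, Algorithm 1 makes at most*
$$\kappa^{b}\,\frac{d\,(d+\log(1/\delta))}{\varepsilon}$$
*queries. With probability at least $1-\delta$, every queried controller is admissible and has cost at most $\kappa^b$, and the output is admissible and satisfies $\mathcal C(\widehat K)-\mathcal C^*\le\varepsilon$.*

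**Remark 3.1 (Unknown order and computation).** If $n$ is unknown, take $W=L$. The theorem then holds with $d=\log(1/\varepsilon)$. Steps 2–5 consist of linear algebra and convex quadratic programs, all of size polynomial in $\kappa$ and $\log(1/\varepsilon)$. ⋄

The proof rests on the following bound for one round.

**Proposition 3.1.** *There is an absolute constant $b_3\ge0$ such that the following holds. Suppose that $\Delta=\|G-\widehat G\|_1\le\kappa^2$, $s\Delta\le1/4$ and $\sqrt L\,\mathcal E\le\kappa^{-b_3}$, with $\mathcal E$ as in (3.2). Then, with probability at least $1-\delta/2$, the systems (3.5) in $\operatorname{Round}(\widehat G,s)$ are nonsingular, and*
$$\|\widetilde X-X^*\|_2+\|\widetilde G-G\|_2\lesssim\mathcal E,\qquad\|\widetilde X-X^*\|_1+\|\widetilde G-G\|_1\lesssim\sqrt L\,\mathcal E .$$

*Proof.* Since $\eta\le\mathcal E$, the hypotheses of Lemma 3.1 hold. By that lemma and Lemma 2.2, querying each probe once gives a vector with independent coordinates of variance $\lesssim1$. By (3.4), for $b_2$ large, the error in step 1 is at most $\eta$ with probability at least $1-\delta/2$. We work on this event.

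Lemmas 3.1–3.3 and the tail bound of Lemma 2.3 give
$$\|\widetilde S-\Pi_{\ge0}S\|_2+\|\widetilde H-H\|_2\lesssim\mathcal E .$$
We have $\Lambda^\alpha=\Gamma^\alpha+H^{\alpha\alpha}\widehat G^\alpha$ and $\|\widehat G\|_1\le2\kappa^2$. Hence the input in step 4 differs from $\Lambda^\alpha$ on $[0,2W]$ by $\lesssim\mathcal E$. The same lemmas then give $\|\widetilde\Lambda^\alpha-\Pi_{\ge0}\Lambda^\alpha\|_2\lesssim\mathcal E$.

Since $\widetilde H$ is supported on $[-L,L]$,
$$\|\widetilde H-H\|_1\le\sqrt{2L+1}\,\|\widetilde H-H\|_2+\eta^2\lesssim\sqrt L\,\mathcal E .\tag{3.6}$$
For $b_3$ large, the left side is at most $\kappa^{-2}/2$. By (2.5), both $\widetilde H$ and $\widetilde H^{\alpha\alpha}$ are then coercive with constant $\kappa^{-2}/2$. The systems (3.5) therefore have inverses of norm at most $2\kappa^2$.

Each system has the form $\Pi_I(\tilde{\mathsf h}\widetilde Z)=\tilde{\mathsf g}$. Its exact counterpart is $\Pi_I(\mathsf hZ)=\mathsf g$. Here $(\mathsf h,Z,\mathsf g)$ is either $(H,X^*,-\Pi_IS)$, by (2.6), or $(H^{\alpha\alpha},G^\alpha,\Pi_I\Lambda^\alpha)$. Subtracting gives
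$$\Pi_I\big(\tilde{\mathsf h}(\widetilde Z-\Pi_IZ)\big)=\tilde{\mathsf g}-\mathsf g+\Pi_I\big(\mathsf h(Z-\Pi_IZ)\big)-\Pi_I\big((\tilde{\mathsf h}-\mathsf h)\Pi_IZ\big).$$
By Lemma 2.3, $\|Z-\Pi_IZ\|_1\le\eta^2$ and $\|Z\|_1\lesssim1$. Consequently,
$$\|\widetilde Z-Z\|_2\le\eta^2+2\kappa^2\big(\|\tilde{\mathsf g}-\mathsf g\|_2+\|\mathsf h\|_1\eta^2+\|\tilde{\mathsf h}-\mathsf h\|_2\|Z\|_1\big)\lesssim\mathcal E .$$
The bounds in $\|\cdot\|_1$ follow as in (3.6). ∎

*Proof of Theorem 3.1.* We have $L\lesssim\log(1/\eta)$ and $\eta\le\kappa^{-b_0}$. Hence, for any fixed positive exponents $i,j,l$, a large enough absolute constant $b_0$ ensures
$$\kappa^iL^j\eta^l\le1 .\tag{3.7}$$
We use this fact finitely many times.

In the first round, $\Delta=\|G\|_1\le\kappa^2$ and $s=\eta^{1/5}$, so $\mathcal E\lesssim\sqrt L\,\eta^{2/5}$. By (3.7), Proposition 3.1 applies. With probability at least $1-\delta/2$, it gives
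$$\|G-G'\|_1\lesssim L\eta^{2/5}.$$

Condition on such an outcome. In the second round, $s=1$ and $\sqrt L\Delta^3\lesssim L^{7/2}\eta^{6/5}$. By (3.7), we have $\Delta\le1/4$ and $\mathcal E\le2\eta$, and the proposition applies again. With conditional probability at least $1-\delta/2$, the error $E=G-\widetilde G$ satisfies
$$\|\widetilde X-X^*\|_2+\|E\|_2\lesssim\eta,\qquad\|\widetilde X-X^*\|_1+\|E\|_1\lesssim\sqrt L\,\eta .\tag{3.8}$$
Lemma 3.1 gives the claim about the queried controllers in both rounds.

By (3.7) and (3.8), $\|\widetilde X\|_1\lesssim1$ and $\|\widetilde X\|_1\|E\|_1\le1/2$. Lemma 2.1(2) shows that $\widehat K$ is admissible. Its parameter $X$ satisfies $\|X\|_1\le2\|\widetilde X\|_1$ and $X-\widetilde X=\widetilde XEX$. Hence $\|X-X^*\|_2\lesssim\eta$. By (2.6) and Lemma 2.3,
$$\mathcal C(\widehat K)-\mathcal C^*\le\|H\|_1\|X-X^*\|_2^2\lesssim\eta^2=\kappa^{-2b_0}\varepsilon .$$
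For $b_0$ large, the left side is at most $\varepsilon$.

With $b_0$ now fixed, $L\lesssim\log(1/\varepsilon)$ and $M\lesssim W\lesssim d$. The number of queries is $2MN_s\lesssim d(d+\log(1/\delta))/\varepsilon$. ∎

In the setting of [9], the same algorithm yields a static gain. As in that paper, a gain $K$ stands for the policy $u_t=-Kx_t$.

**Corollary 3.1 (The LQR).** *Consider the LQR under random initialization, with $\|x_0\|^2\le C_m$ almost surely. Let $\gamma\in(0,1]$ be arbitrary, and let $K_0$ be a gain of finite cost. Let $\varepsilon\le1/e$ and $\delta\le1/2$. Then Algorithm 1 uses at most*
$$\kappa^{\mathcal O(1)}\,\frac{\log(1/\delta)}{\varepsilon}$$
*queries, and the gain $K_0-\widetilde X_0$ is $\varepsilon$-optimal with probability at least $1-\delta$. Here $\kappa$ is a fixed polynomial in $n$, $m$, $C_m$, $\mathcal C(K_0)$, $\|B\|$, $\|Q\|$, $\|R\|$, $1/\sigma_{\min}(Q)$ and $1/\sigma_{\min}(R)$.*

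*Proof.* We first check (A1)–(A3). In the original variables, $\mathcal A=\sqrt\gamma(A-BK_0)$. The cost matrix $P$ of $K_0$ satisfies
$$P=Q+K_0^\top RK_0+\mathcal A^\top P\mathcal A,\qquad\operatorname{tr}P=\mathcal C(K_0).$$
Put $h_0=\mathcal C(K_0)/\sigma_{\min}(Q)$. Then $\mathcal A^\top P\mathcal A\preceq(1-1/h_0)P$, so $\|\mathcal A^k\|\le\sqrt{h_0}\,e^{-k/(2h_0)}$. Also, $\|K_0\|^2\le\mathcal C(K_0)/\sigma_{\min}(R)$. These bounds give (A1).

Condition (A2) follows from the identities
$$T_{21}=(I-\zeta\mathcal A)^{-1},\qquad\begin{bmatrix}K_0Q^{-1/2}&R^{-1/2}\end{bmatrix}T_{12}=I .$$
Condition (2.2) holds with $\nu=\max\{3,C_m\}$. Since $d\le n=p\le\kappa$, Theorem 3.1 gives the query bound.

The gain $K_0-\Theta$ corresponds to $v=\Theta r$. Its parameter is the causal power series $X_\Theta$ that solves $X_\Theta=\Theta(I+GX_\Theta)$. This parameter is unique, because $T_{21}$ is invertible. The Riccati gain $K^*$ is admissible and optimal among all controllers. Hence $X_{\Theta^*}=X^*$ for $\Theta^*=K_0-K^*$, and in particular $X_0^*=\Theta^*$.

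Take $\Theta=\widetilde X_0$, and put $\Xi=\Theta-\Theta^*$. By (3.8), $\|\Xi\|_{\mathrm F}\lesssim\eta$. Let $Z=(I-\Theta^*G)^{-1}=I+X^*G$, so that $\|Z\|_1\lesssim1$. Subtracting the equations for $X_\Theta$ and $X^*$ gives
$$(I-Z\Xi G)(X_\Theta-X^*)=Z\,\Xi\,(I+GX^*).$$
A Neumann series yields $\|X_\Theta-X^*\|_1\lesssim\eta$. By (2.6), the excess cost is $\lesssim\eta^2$, and so it is at most $\varepsilon$ for $b_0$ large. ∎

Unlike the bound in [9], this one contains no explicit factor of $1/(1-\gamma)$. Under noisy dynamics, dividing each answer by $\gamma/(1-\gamma)$ gives an instance with the same four transfer functions. The corollary then applies with $(1-\gamma)\varepsilon/\gamma$ in place of $\varepsilon$.

## 4. Lower bound

We now show that the dependence on $n$, $\varepsilon$ and $\delta$ in Theorem 3.1 is optimal. The learner may be randomized and fully adaptive, and it may query inadmissible controllers.

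**Theorem 4.1.** *Let $n\ge2$, $\kappa\ge4$, $\gamma\in(0,1]$, $\varepsilon\le1/e$ and $\delta\le1/8$, and put $d=\min\{n,\log(1/\varepsilon)\}$. Suppose that an algorithm makes at most $N$ queries and returns an $\varepsilon$-optimal controller with probability at least $1-\delta$ on every instance of $\mathcal P(n,\kappa)$ with discount factor $\gamma$. Then*
$$N\ge\frac{d\,(d+\log(1/\delta))}{1000\,\varepsilon}.$$

*Proof.* By the scaling in Section 2, we may take $\gamma=1$. Let $\ell=\min\{n-1,\lfloor\log(1/\varepsilon)\rfloor\}$, so that $\ell\ge d/2$. Use random initialization with scalar $w_0\sim\mathcal N(0,1)$, and let $K_0=0$. For $\vartheta=\sum_{k=0}^{\ell-1}\vartheta_k\zeta^k$ with $|\vartheta_k|\le4\sqrt\varepsilon$, consider the system with state $(a_t,w_t,\dots,w_{t-\ell+1})$ and
$$a_t=u_{t-1}-\sum_{k<\ell}\vartheta_kw_{t-1-k},\qquad y_t=w_t,\qquad c_t=a_t^2+w_t^2+u_t^2 .$$
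Its state matrix is nilpotent, and $G=0$, $\Phi=2$, $\Psi=1$, $\nu=3$. Since $|\vartheta_k|\le4e^{-\ell/2}$, it belongs to $\mathcal P(n,4)\subseteq\mathcal P(n,\kappa)$.

A controller with impulse response $X$ receives the answer $w_0^2J_\vartheta(X)$, where
$$J_\vartheta(X)=1+\|X-\vartheta\|_2^2+\|X\|_2^2=\mathcal C^*+2\|X-\vartheta/2\|_2^2 .\tag{4.1}$$
If $\|X\|_2=\infty$, the answer is infinite for every $\vartheta$ and carries no information. Otherwise, the Kullback–Leibler divergence between the answers under $\vartheta$ and $\vartheta'$ is
$$\frac12\left(\frac{J_\vartheta}{J_{\vartheta'}}-1-\log\frac{J_\vartheta}{J_{\vartheta'}}\right)\le\frac{(J_\vartheta-J_{\vartheta'})^2}{2J_\vartheta J_{\vartheta'}}\le\frac{(J_\vartheta-J_{\vartheta'})^2}{2(1+\|X\|_2^2)^2}.\tag{4.2}$$
Let $\mathbb P_\vartheta$ be the law of the whole interaction. The testing inequalities used below are in [26, Chapter 2].

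*The term $d^2/\varepsilon$.* Let $\vartheta$ be uniform on $\{\pm\mu\}^\ell$, with $\mu^2=16\varepsilon/\ell$. Let $\vartheta^{(k)}$ be $\vartheta$ with its $k$-th sign flipped. This flip changes $J_\vartheta(X)$ by $4\mu|X_k|$. The sum of (4.2) over $k$ is therefore at most
$$\frac{8\mu^2\|X\|_2^2}{(1+\|X\|_2^2)^2}\le2\mu^2 .$$
By the chain rule, $\sum_k\mathrm{KL}(\mathbb P_\vartheta\|\mathbb P_{\vartheta^{(k)}})\le2N\mu^2$.

Guess each sign of $\vartheta$ by the sign of the corresponding coefficient of the output controller. By the inequalities of Pinsker and Cauchy–Schwarz, the expected number of errors is at least
$$\frac12\sum_k\Big(1-\mathbb E_\vartheta\,\mathrm{TV}(\mathbb P_\vartheta,\mathbb P_{\vartheta^{(k)}})\Big)\ge\frac\ell2\Big(1-\sqrt{N\mu^2/\ell}\Big).$$
By (4.1), each error adds at least $\mu^2/2=8\varepsilon/\ell$ to the excess cost. The expected number of errors is thus at most $\ell/8+\delta\ell\le\ell/4$. Comparing the two bounds gives
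$$N\ge\frac{\ell^2}{64\varepsilon}\ge\frac{d^2}{256\varepsilon}.$$

*The term $d\log(1/\delta)/\varepsilon$.* Now let $\mu^2=16\varepsilon$, and compare $\vartheta=0$ with $\vartheta=\mu\zeta^k$ for $k<\ell$. The costs differ by $\mu^2-2\mu X_k$. Since $\ell\mu^2\le16/e$, the sum of (4.2) over $k$ is at most $\ell\mu^4+\mu^2\le7\mu^2$. Hence some $k$ satisfies
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\mu\zeta^k})\le112N\varepsilon/\ell .$$
By (4.1), no controller is $\varepsilon$-optimal for both instances. The Bretagnolle–Huber inequality then gives $2\delta\ge\frac12\exp(-112N\varepsilon/\ell)$. Since $\delta\le1/8$,
$$N\ge\frac{\ell\log(1/(4\delta))}{112\varepsilon}\ge\frac{d\log(1/\delta)}{672\varepsilon}.$$

Together, the two bounds give $928N\varepsilon\ge d(d+\log(1/\delta))$. ∎

## 5. Summary and discussion

One scalar cost per rollout suffices to solve linear quadratic problems of bounded order at the rate $1/\varepsilon$, even when neither the learner nor the controller sees the state. The result holds for every discount factor and needs only fourth moments of the noise. Its joint dependence on the order, the accuracy and the confidence is optimal.

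We have not optimized the polynomial in $\kappa$, which includes the input and output dimensions. The lower bound uses partially observed systems and cost-only queries, so it does not apply to an oracle that also reveals a state. For $\gamma<1$, the probes have bounded discounted cost but need not be stable in the undiscounted sense. It would be interesting to know whether the same complexity can be reached with stable probes, or with a single round.

## Appendix A. Extension to average cost and finite rollouts

In the average-cost setting, $\gamma=1$, $\omega_t=1$ for all $t$, and $\mathcal C(K)=\lim_t\mathbb E\,c_t$. With Gaussian noise, this is the standard LQG problem. We define (2.4) and $\mathcal P(n,\kappa)$ without rescaling the noise. An admissible controller with closed loop $z=Tw$ again has $\mathcal C(K)=\|T\|_2^2$.

**Corollary A.1.** *Let $\tau=\lceil30L\log(1/\eta)\rceil\lesssim\log^2(1/\varepsilon)$. Theorem 3.1 holds in the average-cost setting if each query returns only $c_\tau$. It also holds under random initialization if each query returns $\sum_{t\le\tau}\gamma^tc_t$.*

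*Proof.* In both cases, an answer has mean $\|\Pi_{[0,\tau]}T\|_2^2$. The proof of Lemma 2.2 bounds its second moment by $\nu\,\mathcal C(K)^2$. It remains to bound the bias $\|\Pi_{>\tau}T\|_2^2$ of a probe under the hypotheses of Lemma 3.1.

Let $\theta=1/(20L)\le\theta_0$, and use the weighted norms from Lemma 2.3. Each $q$ in (3.1) has degree at most $4L$, so $\|q\|_{(\theta)}\le2e^{1/5}$. The model $\widehat G$ has degree at most $L$. Hence, for $b_0$ large,
$$\|E\|_{(\theta)}\le e^{1/20}\Delta+4\kappa^2e^{-(\theta_0-\theta)L}\le e^{1/20}\Delta+\tfrac1{100}.$$
Since $s\le1$ and $s\Delta\le1/4$, we get $s\|q\|_{(\theta)}\|E\|_{(\theta)}\le3/4$. The Neumann series for $X$ therefore converges in the weighted norm, and $\|T\|_{(\theta)}\lesssim1$. It follows that
$$\|\Pi_{>\tau}T\|_2^2\lesssim e^{-2\theta\tau}\le\eta^3 .$$
By (3.7), the vector of the $M$ biases has norm at most $\eta$. The total error in step 1 is then at most $2\eta$, which Lemma 3.1 allows. The rest of the proof is unchanged. ∎

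The total number of time steps is thus also $\widetilde{\mathcal O}(1/\varepsilon)$.
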